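# A short convergence proof for an adaptive multi-objective trust region scheme with a corrected acceptance test

Claude

*Autonomous unpublished manuscript*

## Abstract

This article concerns the global convergence theorem for the adaptive trust region scheme of Bisui and Panda. The theorem is false as published: the scheme tests the largest reduction among the objectives, and it can alternate between two non-critical points of a strongly convex quadratic problem. When the smallest reduction is tested instead, every accumulation point is shown to be critical, provided that the objectives are continuously differentiable and the model matrices are bounded. Under these assumptions the conclusion also holds for the original test along any run whose actual reductions tend to zero. The proof consists of one local estimate, obtained from a fixed descent direction and the mean value theorem.

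**Keywords** Multi-objective optimization · Trust region method · Global convergence · Critical point · Counterexample

**Mathematics Subject Classification** 65K05 · 90C26 · 90C29

## 1 Introduction

Consider the problem

$$(MOP)\quad \min_{x\in\mathbb R^n}F(x)=(f_1(x),\dots,f_m(x))^T,$$

with $m\ge 2$ continuously differentiable objectives. The objectives seldom share a minimizer, so descent methods look for a critical point, at which no direction decreases all of them to first order. Line search methods of this kind were developed by Fliege and Svaiter [7] and by Fliege et al. [6]. Trust region methods were developed by Qu et al. [10], Villacorta et al. [13] and Carrizo et al. [4].

Bisui and Panda [3] proposed a trust region scheme with one model matrix $B^k$ for all objectives and an explicit formula for the radius. Their main result [3, Theorem 5] asserts that every accumulation point of the iterates is critical if $F\in C^1$, the sequence $\{B^k\}$ is bounded, and the level set $\Omega_0=\{x: F(x)\le F(x^0)\}$ is bounded.

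Their scheme accepts a step as soon as *one* objective decreases sufficiently. Ansary [1, Note 3] observed that such a test invalidates the usual telescoping argument, and required sufficient decrease in *every* objective. A related strict test appears in [2, Remark 1]. Ansary's article is the closest earlier work. It treats convex composite problems with a different radius rule, and its proof uses uniformly positive definite matrices, a criticality measure and limits of Lagrange multipliers. The classical trust region analysis has two stages: a criticality measure is shown to vanish along a subsequence, and then along the whole sequence (see [5], and [11] for a recent single objective account).

In this article, the following results are obtained.

- Theorem 5 of [3] is false as stated, even for two parabolas on the real line (Proposition 1). So a change in the scheme or in the hypotheses is unavoidable.
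- With "max" replaced by "min" in the actual reduction, and no other change, the full conclusion holds for $F\in C^1$ and bounded $\{B^k\}$ (Theorem 2(a)). Boundedness of $\Omega_0$ is not needed.
- Under the same two hypotheses, the conclusion holds for the unchanged scheme whenever its actual reductions tend to zero (Theorem 2(b)).

The tools are classical in single objective optimization. The Cauchy-type bound on the model decrease and the acceptance of steps with a small radius are explained in [5]. Shultz et al. [12] argue in a ball around a non-stationary point, and Friedlander et al. [8] exploit a lower bound on the first radius of each iteration. Deducing convergence from a locally uniform decrease is a principle found in Polak [9]. The contribution here is the counterexample, together with the observation that for this scheme the whole analysis reduces to one estimate along one fixed direction.

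Notation is fixed in Sect. 2 and the scheme is described in Sect. 3. The convergence proof is in Sect. 4, the counterexample is in Sect. 5, and Sect. 6 compares the proof with the earlier ones.

## 2 Preliminaries

Denote $\Lambda_m=\{1,\dots,m\}$. Inequalities between vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm or the matrix norm induced by it. Throughout, $F\in C^1(\mathbb R^n,\mathbb R^m)$. At an iterate $x^k$, write $g_j^k=\nabla f_j(x^k)$.

**Definition 1** (Fliege and Svaiter [7]) A point $x^*$ is a critical point of $(MOP)$ if there is no $e\in\mathbb R^n$ with $\nabla f_j(x^*)^Te<0$ for all $j\in\Lambda_m$.

## 3 Methodology

This section recalls the scheme of [3]. Its parameters are $0<\alpha_1\le\alpha_2<1$, $0<\beta_1<1<\beta_2$, $\delta>0$, and a sequence $\{c_k\}\subset(0,1]$ increasing to $1$.

### 3.1 Trial step and acceptance test

Given $x^k$, a symmetric positive definite matrix $B^k$ and a radius $\Delta$, the trial step $d$ is the unique solution of

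$$\min_{\|d\|\le\Delta}\ \phi^k(d),\qquad \phi^k(d)=\max_{j\in\Lambda_m}(g_j^k)^Td+\tfrac12 d^TB^kd. \tag{1}$$

The predicted reduction is $Pred(d)=-\phi^k(d)$. By uniqueness, it is positive if $d\neq0$. Two choices of the actual reduction are considered:

$$Ared(d)=\max_{j\in\Lambda_m}\{f_j(x^k)-f_j(x^k+d)\}\qquad\text{(the max test, as in [3])},$$

$$Ared(d)=\min_{j\in\Lambda_m}\{f_j(x^k)-f_j(x^k+d)\}\qquad\text{(the min test, as in [1])}.$$

In both cases $\rho(d)=Ared(d)/Pred(d)$.

### 3.2 Matrix update

The form of the update matters only in Sect. 5. Let $d^k$ be the accepted step and let $\lambda_j^k$ be the multipliers of the objectives in (1). They are non-negative, sum to one, and vanish unless $j$ attains the maximum in $\phi^k(d^k)$. Put

$$u^k=\sum_{j\in\Lambda_m}\lambda_j^k\Big[2\big(f_j(x^k)-f_j(x^{k+1})\big)+(g_j^{k+1}+g_j^k)^Td^k\Big],$$

$$v^k=\sum_{j\in\Lambda_m}\lambda_j^k(g_j^{k+1}-g_j^k),\qquad \gamma^k=v^k+\frac{u^k}{\|d^k\|^2}\,d^k.$$

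Let $G^k$ be the tridiagonal matrix with $2|u^k|/\|d^k\|^2+\delta$ on the diagonal and $u^k/\|d^k\|^2$ next to it. Then

$$B^{k+1}=\begin{cases}B^k-\dfrac{B^kd^k(d^k)^TB^k}{(d^k)^TB^kd^k}+\dfrac{\gamma^k(\gamma^k)^T}{(d^k)^T\gamma^k}, & \text{if }(d^k)^Tv^k>0\text{ and }u^k>0,\\[2mm] (1-c_k)G^k+c_kB^k, & \text{otherwise.}\end{cases} \tag{2}$$

Both branches preserve positive definiteness. The first is a BFGS update with $(d^k)^T\gamma^k>0$. In the second, $G^k$ is symmetric and strictly diagonally dominant with positive diagonal.

### 3.3 Trust region radius

Let $R^k=\|(B^k)^{-1}\|\max_{j}\|g_j^k\|$. The first radius tried at $x^0$ is $\Delta^0=R^0$. For $k\ge1$, the first radius tried at $x^k$ is $\Delta^k=\beta_1R^k$ if $\rho(d^{k-1})\le\alpha_2$, and $\Delta^k=\beta_2R^k$ otherwise. Since $\|(B^k)^{-1}\|\,\|B^k\|\ge1$, in every case

$$\Delta^k\ge\frac{\beta_1\max_j\|g_j^k\|}{\|B^k\|}. \tag{3}$$

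### 3.4 Algorithm

**Step 1.** Choose $x^0$, a symmetric positive definite $B^0$, a tolerance $\epsilon\ge0$ and one of the two tests. Set $k=0$ and $\Delta=\Delta^0$.

**Step 2.** Compute the trial step $d$ from (1).

**Step 3.** Stop if $d=0$ or $\|d\|<\epsilon$.

**Step 4.** If $\rho(d)<\alpha_1$, replace $\Delta$ by $\beta_1\Delta$ and return to Step 2. Otherwise accept $d^k=d$ and set $x^{k+1}=x^k+d^k$.

**Step 5.** Compute $B^{k+1}$ from (2), set $\Delta=\Delta^{k+1}$, increase $k$ by one and return to Step 2.

With the max test and $\epsilon>0$, this is the algorithm of [3].

## 4 Convergence analysis

The next lemma says that near a non-critical point, neither the radius nor the actual reduction of an accepted step can be small.

**Lemma 1** *Suppose that $F\in C^1$, $x^*$ is not critical and $M>0$. Then there are $r,c>0$ with the following property, for either test. Whenever $\|x^k-x^*\|\le r$ and $\|B^k\|\le M$, every radius tried at $x^k$ is at least $\beta_1r$, and an accepted step satisfies $Ared(d^k)\ge c$.*

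*Proof* Take a unit vector $e$ and $\sigma>0$ with $\nabla f_j(x^*)^Te<-\sigma$ for all $j$. By continuity, there is $r\in(0,\sigma/M]$ such that, for all $j$ and all $x,y$ within distance $2r$ of $x^*$,

$$\nabla f_j(x)^Te\le-\sigma,\qquad \|\nabla f_j(y)-\nabla f_j(x)\|\le\tfrac12(1-\alpha_1)\sigma. \tag{4}$$

Let $d$ be the trial step at $x^k$ for a radius $\Delta$, and put $t=\min\{\Delta,r\}$. Since $te$ is feasible in (1) and $Mt\le\sigma$,

$$Pred(d)\ge-\phi^k(te)\ge\sigma t-\tfrac12Mt^2\ge\tfrac12\sigma\min\{\Delta,r\}. \tag{5}$$

Suppose $\Delta\le r$. For every $j$, positive definiteness gives $-(g_j^k)^Td\ge Pred(d)$. So the mean value theorem, (4) and (5) yield

$$f_j(x^k)-f_j(x^k+d)\ \ge\ Pred(d)-\tfrac12(1-\alpha_1)\sigma\Delta\ \ge\ \alpha_1Pred(d).$$

Thus only radii larger than $r$ can be rejected, and every reduced radius exceeds $\beta_1r$. Also $\|g_j^k\|\ge\sigma$ by (4), so the first radius is at least $\beta_1\sigma/M\ge\beta_1r$ by (3). Hence, by (5), an accepted step satisfies

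$$Ared(d^k)\ge\alpha_1Pred(d^k)\ge\tfrac12\alpha_1\beta_1\sigma r=:c. \qquad\square$$

**Theorem 1** *If $F\in C^1$, then for either test the inner cycle (Steps 2–4) of Algorithm 3.4 is finite at every iterate.*

*Proof* If $x^k$ is critical, then $\phi^k(d)>0$ for all $d\ne0$, so the trial step is zero and the algorithm stops. Otherwise, Lemma 1 with $x^*=x^k$ and $M=\|B^k\|$ bounds the radii away from zero, while each rejection multiplies the radius by $\beta_1<1$. $\square$

**Theorem 2** *Suppose that $F\in C^1$, Algorithm 3.4 generates an infinite sequence $\{x^k\}$, and $\{B^k\}$ is bounded. Then every accumulation point of $\{x^k\}$ is a critical point of $(MOP)$ in each of the following cases:*

*(a) the min test is used;*

*(b) the max test is used and $Ared(d^k)\to0$.*

*Proof* Let $x^*$ be an accumulation point. In case (a),

$$0\le Ared(d^k)\le f_1(x^k)-f_1(x^{k+1}).$$

So $\{f_1(x^k)\}$ is non-increasing, and it converges because a subsequence tends to $f_1(x^*)$. Hence $Ared(d^k)\to0$ in both cases. If $x^*$ were not critical, Lemma 1 with $M=\sup_k\|B^k\|$ would give $Ared(d^k)\ge c>0$ for infinitely many $k$, a contradiction. $\square$

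In case (a) the iterates stay in $\Omega_0$, so boundedness of $\Omega_0$ serves only to guarantee that an accumulation point exists. The next two remarks concern the extra condition in case (b).

**Remark 1** Suppose that $\{x^k\}$ has an accumulation point. The condition in (b) holds if $\{x^k\}$ converges, or if no objective ever increases, since then $\{F(x^k)\}$ converges. It also holds if one index $j_0$ attains the maximum in $Ared(d^k)$ for all $k$, by the argument above with $f_{j_0}$ in place of $f_1$. This last property is used without justification in [3, Eq. (15)].

**Remark 2** The condition in (b) is also necessary if $\{x^k\}$ is bounded and $z^TB^kz\ge a\|z\|^2$ for some $a>0$ and all $k,z$. Indeed, $\phi^k(d^k)\le0$ gives

$$(g_j^k)^Td^k/\|d^k\|\le-\tfrac12a\|d^k\|\quad\text{for all } j.$$

If $d^k\not\to0$, choose a subsequence along which $\|d^k\|$ is bounded away from zero and both $x^k$ and $d^k/\|d^k\|$ converge. The limit of $x^k$ is then not critical. So if all accumulation points are critical, then $d^k\to0$, and $Ared(d^k)\to0$ by uniform continuity of $F$ on bounded sets.

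## 5 Counterexample and result analysis

The following problem satisfies every hypothesis of [3, Theorem 5] and violates its conclusion.

**Proposition 1** *Fix any parameters as in Sect. 3, a tolerance $\epsilon\le4$ and a number $b\ge\delta$. Put $\theta=2(b-\delta)$ and*

$$f_2(x)=2b(x+1)^2+\theta\sin\frac{\pi x}{4},\qquad f_1(x)=f_2(-x),\qquad x\in\mathbb R.$$

*Let $x^0=-2$ and $B^0=b$. Both objectives are smooth and strongly convex, and $\Omega_0$ is bounded. Algorithm 3.4 with the max test generates $x^k=2(-1)^{k+1}$ and $B^k=b$ for all $k$, and neither $2$ nor $-2$ is critical.*

*Proof* Since $0\le\theta<2b$, we have $f_j''\ge4b-\theta\pi^2/16\ge2b$. This gives strong convexity and boundedness of $\Omega_0$. Further,

$$(f_1'(-2),f_2'(-2))=(-12b,-4b),\qquad (f_1'(2),f_2'(2))=(4b,12b).$$

At each point the two derivatives have the same sign, so neither point is critical. Also $R^k=12$ at either point when $B^k=b$.

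Suppose that $x^k=-2$, $B^k=b$ and $\Delta^k\ge12$, as is the case for $k=0$. The model $\phi^k(d)$ is positive for $d<0$ and equals $-4bd+\frac12bd^2$ for $d\ge0$. So the trial step is $d=4$, with $Pred(d)=8b$ and multipliers $(0,1)$. This step lowers $f_1$ by $16b+2\theta$ and raises $f_2$ by the same amount. Hence $\rho(d)\ge2>\alpha_2$, and $x^{k+1}=2$. Next,

$$u^k=-2(16b+2\theta)+4(12b-4b)=-4\theta\le0,$$

so the second branch of (2) applies, with

$$G^k=\frac{2\cdot4\theta}{16}+\delta=b.$$

Therefore $B^{k+1}=b$ and $\Delta^{k+1}=12\beta_2\ge12$. The reflection $x\mapsto-x$ interchanges the objectives, so the same computation gives $x^{k+2}=-2$, $B^{k+2}=b$ and $\Delta^{k+2}\ge12$. The result follows by induction. $\square$

**Special cases** For $b=\delta$, the objectives are the parabolas $2\delta(x-1)^2$ and $2\delta(x+1)^2$. For $b=1$ and any $\delta\le1$, the initial matrix is the identity, as in the experiments of [3].

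**Effect of the min test** Take the two parabolas with $\alpha_1=0.2$, $\beta_1=0.5$ and $\epsilon=10^{-5}$. The min test rejects the radii $12$, $6$ and $3$, because $f_2$ increases. It accepts the radius $3/2$ with $\rho=4/13$, and the algorithm stops at the critical point $x^1=-1/2$.

**Result analysis** The maximum in [3] is not a misprint. In the worked example of [3, Sect. 5], the first trial step is approximately $(2,-10)^T$. It has objective reductions $-1160$ and $-56$ and predicted reduction $52$, and the reported ratio is $-1.0770\approx-56/52$.

Replacing the maximum by the minimum does not by itself repair the published proof. Lemma 6 of [3] bounds $Pred$ below by $v(x,\Delta)^2/(2M\Delta^2)$, where

$$v(x,\Delta)=\sup_{\|d\|\le\Delta}\{-\max_j\nabla f_j(x)^Td\}.$$

Since $v(x,\Delta)=\Delta\,v(x,1)$, this bound is a positive constant at a non-critical point, whereas $Pred\to0$ as $\Delta\to0$. A lower bound on the accepted radius is therefore needed, and Lemma 1 supplies it.

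## 6 Conclusion

The convergence theorem of [3] fails for the max test. For $C^1$ objectives and bounded model matrices, its conclusion holds with the min test, and it holds with the max test when the actual reductions tend to zero. The proof is simpler than the earlier arguments in the following respects.

(i) One descent direction, fixed at the accumulation point, replaces the criticality measures of [1,3,13]. No optimality conditions for the subproblem and no limits of multipliers are used.

(ii) One lemma gives both finiteness of the inner cycle and global convergence. Because the scheme resets its radius at each iterate, the two-stage argument of [5,11], which also covers inherited radii, is not needed.

(iii) The estimate is local and of first order. It requires no second derivatives, Lipschitz constants, convexity, bounded level set or uniform positive definiteness.

Boundedness of $\{B^k\}$ remains an assumption, as in [3]. Conditions on $F$ under which the update (2) guarantees it are not studied here.

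## References

1. Ansary, M.A.T.: A trust region proximal gradient method for nonlinear multi-objective optimization problems. arXiv:2410.19502 (2024)
2. Berkemeier, M., Peitz, S.: Derivative-free multiobjective trust region descent method using radial basis function surrogate models. arXiv:2102.13444 (2021)
3. Bisui, N.K., Panda, G.: Adaptive trust region scheme for multi-objective optimization problem using Geršgorin circle theorem. J. Appl. Math. Comput. 68, 2151–2172 (2022)
4. Carrizo, G.A., Lotito, P.A., Maciel, M.C.: Trust region globalization strategy for the nonconvex unconstrained multiobjective optimization problem. Math. Program. 159, 339–369 (2016)
5. Conn, A.R., Gould, N.I.M., Toint, Ph.L.: Trust-Region Methods. SIAM, Philadelphia (2000)
6. Fliege, J., Graña Drummond, L.M., Svaiter, B.F.: Newton's method for multiobjective optimization. SIAM J. Optim. 20(2), 602–626 (2009)
7. Fliege, J., Svaiter, B.F.: Steepest descent methods for multicriteria optimization. Math. Methods Oper. Res. 51(3), 479–494 (2000)
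8. Friedlander, A., Martínez, J.M., Santos, S.A.: A new trust region algorithm for bound constrained minimization. Appl. Math. Optim. 30, 235–266 (1994)
9. Polak, E.: Computational Methods in Optimization: A Unified Approach. Academic Press, New York (1971)
10. Qu, S., Goh, M., Liang, B.: Trust region methods for solving multiobjective optimisation. Optim. Methods Softw. 28(4), 796–811 (2013)
11. Rieussec, J., Bastin, F.: Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity. arXiv:2606.30202 (2026)
12. Shultz, G.A., Schnabel, R.B., Byrd, R.H.: A family of trust-region-based algorithms for unconstrained minimization with strong global convergence properties. SIAM J. Numer. Anal. 22(1), 47–67 (1985)
13. Villacorta, K.D.V., Oliveira, P.R., Soubeyran, A.: A trust-region method for unconstrained multiobjective problems with applications in satisficing processes. J. Optim. Theory Appl. 160, 865–889 (2014)
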